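# Exponential Convergence of High Resolution Pursuit by Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

High resolution pursuit (HRP) is a variant of matching pursuit in which the inner product is replaced by a measure of worst local fit. Jaggi, Karl, Mallat and Willsky proved that, for real signals of length $P$ and a dictionary containing the Diracs, each HRP step multiplies the norm of the residual by at most $(1-1/P)^{1/2}$. In this paper a shorter proof is given, with the same hypotheses and the same constant. One line of algebra shows that an HRP step removes at least as much energy as the deletion of any one sample, and the theorem is the average of this statement over the samples. The proof rests on the same two properties of the similarity measure as the original, but it needs no auxiliary lemma and no comparison of norms. The cases of equality are also identified.

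## 1 Introduction

Pursuit algorithms approximate a signal $f$ by drawing elements one at a time from a redundant dictionary. After $n$ steps they have produced an expansion

$$f=\sum_{i=0}^{n-1}\lambda_i g_{\gamma_i}+R^nf, \tag{1}$$

and a basic question is how quickly the residual $R^nf$ decays. Matching pursuit (MP) [7] uses the inner product to choose both the element and its weight. High resolution pursuit (HRP) [5] uses a more cautious similarity measure, designed to keep neighboring features apart. It has also been applied to sound signals [2].

The main theorem of [5] concerns real signals of length $P$ and dictionaries which contain the Diracs. It states that

$$\|R^{n+1}f\|\le\Big(1-\frac1P\Big)^{1/2}\|R^nf\|. \tag{2}$$

The proof in [5], which is the only one known to us, has two stages. First, a lemma bounds the selected weight from below by way of the largest sample of the residual and a comparison of the supremum and Euclidean norms. Second, that bound is inserted into an energy inequality.

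In this work, the first stage is removed. We compare the HRP step directly with the deletion of an arbitrary sample and add the resulting $P$ inequalities. The original argument is already short, so the gain is a modest one, and Section 3.2 states exactly what is kept from it. Convergence of modified greedy algorithms in infinite dimension is a separate question, for which we refer to [1, 3].

Section 2 reviews the two methods behind the argument. Section 3 defines HRP, proves (2), and compares the proof with the original. Section 4, which is not needed for the proof, examines the constant on two examples.

## 2 Greedy Approximation of Signals

The following notation is used throughout. Signals are vectors $f=(f[1],\dots,f[P])\in\mathbb R^P$, with the Euclidean inner product and norm. The energy of $f$ is $\|f\|^2$. A dictionary is a family $\{g_\gamma\mid\gamma\in\Gamma\}$ of unit vectors. The Dirac $\delta_t$ equals one at sample $t$ and zero elsewhere. We set $R^0f=f$.

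### 2.1 Matching Pursuit

Given a residual $r$, MP selects the element $g$ for which $|\langle r,g\rangle|$ is largest and subtracts $\langle r,g\rangle g$. The energy falls by exactly $\langle r,g\rangle^2$. Mallat and Zhang [7] showed that the decay is exponential when the space has finite dimension and is spanned by the dictionary.

By construction, no other single element can give a smaller residual than the one chosen by MP. HRP gives up this property in exchange for better local fit.

### 2.2 Coordinate Descent

A cruder way to reduce a residual $r$ is to delete one sample, that is, to replace $r$ by $r-r[t]\delta_t$. This is a step of coordinate descent on the energy, and it leaves $\|r\|^2-r[t]^2$. Averaged over $t$, the remaining energy is $(1-1/P)\|r\|^2$, so the constant in (2) is the constant of random deletion.

Averaging of this kind is standard in the analysis of randomized coordinate descent and Kaczmarz methods [6, 8, 10]. It is also well known that greedy selection satisfies the same bounds as random selection; see [4] and [9, Section 3]. We borrow the averaging idea from this literature, but none of its results is needed below.

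## 3 High Resolution Pursuit

We first recall the algorithm of [5]. Each element $g_\gamma$ comes with a finite index set $I_\gamma$, which contains $\gamma$ itself together with the indices of finer scale elements describing the local structure of $g_\gamma$. In [5] this set depends on a resolution depth $k$, which may be arbitrary here. For a signal $r$, form the ratios

$$q_i=\frac{\langle r,g_i\rangle}{\langle g_\gamma,g_i\rangle},\qquad i\in I_\gamma, \tag{3}$$

whose denominators are understood to be nonzero. If the ratios are all positive or all negative, the similarity $S(r,g_\gamma)$ is the ratio nearest to zero. Otherwise $S(r,g_\gamma)=0$. This is the definition in [5, (11)–(13)], written in words. A Dirac has no finer structure, so its set consists of its own index and, as in [5], $S(r,\delta_t)=r[t]$.

At step $n$, HRP computes

$$\gamma_n\in\arg\max_{\gamma\in\Gamma}|S(R^nf,g_\gamma)|,\qquad R^{n+1}f=R^nf-S(R^nf,g_{\gamma_n})\,g_{\gamma_n}. \tag{4}$$

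Ties may be broken in any way.

### 3.1 Exponential Convergence

The following is Theorem 1 of [5]. Its proof uses only the definitions above.

**Theorem 1** *If the dictionary contains $\delta_1,\dots,\delta_P$, then for every $f\in\mathbb R^P$ and every $n\ge0$ the HRP residuals satisfy*

$$\|R^{n+1}f\|\le\Big(1-\frac1P\Big)^{1/2}\|R^nf\|.$$

**Proof:** Write $r=R^nf$, $g=g_{\gamma_n}$ and $s=S(r,g)$. For every sample $t$,

$$r[t]^2\le s^2\le s\langle r,g\rangle. \tag{5}$$

The first inequality holds because $\delta_t$ is a candidate in (4). The second holds because $s$ lies between zero and each of the ratios (3), and the ratio with $i=\gamma_n$ is $\langle r,g\rangle$. Hence

$$\|R^{n+1}f\|^2=\|r\|^2-2s\langle r,g\rangle+s^2\le\|r\|^2-r[t]^2. \tag{6}$$

Summing over $t=1,\dots,P$ gives $P\|R^{n+1}f\|^2\le(P-1)\|r\|^2$. □

Iteration gives $\|R^nf\|\le(1-1/P)^{n/2}\|f\|$. Note that the proof compares the selected element only with the Diracs. It therefore applies as well to an incomplete search of the dictionary, provided that the element returned scores at least as high in (4) as every Dirac.

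### 3.2 Comparison with the Original Proof

Both inequalities in (5) are present in [5]. The first corresponds to equation (21) there. The second combines the magnitude statement (30) and the sign statement (31) into one inequality. The expansion of the squared norm in (6) is also common to the two proofs. We claim no new property of the similarity measure.

The difference lies in how these facts are used. In [5], one passes to the supremum over the samples, bounds the Euclidean norm by $\sqrt P$ times that supremum, and records the outcome as Lemma 1. The lemma is then squared and substituted into the energy inequality. Here the sample $t$ stays free until the last line, and a single summation takes the place of that lemma and its proof, equations (20)–(27) of [5]. No lower bound on the weight in terms of $\|R^nf\|$ is ever formed, and the factor $1-1/P$ has a plain meaning: each sample survives $P-1$ of the $P$ possible deletions.

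## 4 HRP with Simple Dictionaries

In this section, two examples are used to show how little room there is in Theorem 1.

### 4.1 The Flat Signal

In the notation of the proof, the right side of (6) exceeds the left side by

$$2\big(s\langle r,g\rangle-s^2\big)+\big(s^2-r[t]^2\big),$$

and both terms are nonnegative by (5). Thus equality holds in Theorem 1 if and only if $|r[t]|=|s|$ for all $t$ and $s=\langle r,g\rangle$. In other words, the residual has constant modulus, the selected element only ties with the Diracs, and its weight is the full inner product.

For example, take the dictionary of Diracs alone and let $f[t]=1$ for all $t$. The first step lowers the energy from $P$ to $P-1$. The constant in Theorem 1 is therefore the best possible for every $P$.

### 4.2 The Alternating Signal

The preceding example concerns one step. For large even $P$, nearly the same rate can persist forever. The mechanism is the familiar zigzag of alternating projections.

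Let $P\ge6$ be even, let $\sigma=1/(\sqrt P-1)$, and choose $\theta\in(0,\pi/2)$ with $\sin\theta=\sigma$. From the orthonormal signals $e[t]=1/\sqrt P$ and $w[t]=(-1)^t/\sqrt P$, form the unit vectors

$$u_\pm=\cos\tfrac\theta2\,e\pm\sin\tfrac\theta2\,w,\qquad g_\pm=\sin\tfrac\theta2\,e\pm\cos\tfrac\theta2\,w. \tag{7}$$

Let the dictionary consist of $g_+$, $g_-$ and the Diracs. Take depth $k=0$, so that $I_\gamma=\{\gamma\}$ and $S$ is the inner product. Then

$$\langle u_\pm,g_\pm\rangle=\sigma,\qquad \langle u_\pm,g_\mp\rangle=0,\qquad u_\pm[t]^2\le\frac{1+\sigma}{P}=\frac{\sigma}{\sqrt P}<\sigma^2. \tag{8}$$

It follows that HRP selects $g_\pm$ whenever the residual is a positive multiple of $u_\pm$. Since $u_\pm-\sigma g_\pm=\cos\theta\,u_\mp$, the signal $f=u_+$ gives

$$\|R^nf\|^2=\Big(1-\frac1{(\sqrt P-1)^2}\Big)^n\qquad\text{for all }n\ge0. \tag{9}$$

The fraction of energy removed at each step is asymptotic to $1/P$ as $P\to\infty$.

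## 5 Conclusion

For finite real signals and a dictionary containing the Diracs, one step of HRP does at least as well as the deletion of any one sample. Averaging this comparison proves the convergence theorem of [5] with its original constant, and the same computation gives the cases of equality. Since the constant is attained, a better one-step bound would require further assumptions on the dictionary or the signal.
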